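\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\pt}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\kl}{kl}
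\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax-Optimal Betting for Always-On Experimentation\\ under Arbitrary Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimentation platform that never stops keeps changing its arms and its randomization probabilities. Sandoval, Arbour, Feller, and Jordan proved that restarting a universal portfolio after each change gives an almost surely log-optimal test of a treatment effect. Their theorem requires a fixed finite schedule, long sub-experiments, and competitors that bet on the same Horvitz--Thompson score. We remove these three conditions and determine the optimal rate. For bounded outcomes, a single test supermartingale trails every other one by $O(\log N\log\log N)$ in log-wealth after $N$ units. The constant does not depend on the outcome distributions, the propensity scores, or the number of sub-experiments. We prove a matching lower bound, which holds even if the schedule is known in advance and all propensities are close to $1/2$. If the schedule ignores the outcomes, the optimal rate is $\log N$, and the same process attains it.
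\end{abstract}

\section{Introduction}

On a continuously running experimentation platform, treatments arrive and leave all the time, and traffic is reallocated in response to results. Each such event starts a new \emph{sub-experiment}. Sandoval, Arbour, Feller, and Jordan~\cite{always} formalized this design under the name Always-On experimentation, and gave betting tests that are valid for every predictable schedule.

Their guarantee of power is narrower than their guarantee of validity. Their main theorem \cite[Theorem~4.4]{always} concerns a universal portfolio that is restarted in each sub-experiment. It states that, after $N$ units, the log-wealth of this process almost surely trails that of a competitor by at most $o(N)$. The number of sub-experiments is fixed, the smallest of them must grow without bound, and the propensities are bounded away from zero. The competitor must also bet on one particular Horvitz--Thompson score. These conditions matter. We show that the best bet on that score can earn an arbitrarily small fraction of the available growth rate, and that frequent restarts can make the wealth decay under the alternative.

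We ask instead for a test that competes with all test supermartingales, under every schedule, at every sample size. Our main result is that the smallest worst-case expected loss of log-wealth with which this can be done is
\[
\Theta(\log N\,\log\log N)\quad\text{for predictable schedules},\qquad
\Theta(\log N)\quad\text{for outcome-blind schedules}.
\]
One process without tuning parameters attains both rates. The first bound also holds almost surely and uniformly over time, so it implies log-optimality in the sense of~\cite{always}, against a larger class.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} describes the model. Section~\ref{sec:upper} constructs the test and states its guarantee (Theorem~\ref{thm:upper}). Section~\ref{sec:lower} gives the matching lower bound (Theorem~\ref{thm:lower}). The proofs are in Appendices~\ref{app:main} and~\ref{app:aux}.

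\section{Related Work}\label{sec:related}

\paragraph{Portfolios and log-optimality.}
Waudby-Smith, Sandoval, and Jordan~\cite{wsj} derived almost-sure log-optimality from sublinear portfolio regret, and \cite{always} applies this idea within each sub-experiment. With the regret bound of Cover and Ordentlich~\cite{co}, this approach pays a logarithmic term for each sub-experiment, or for each distinct propensity if the propensity is treated as side information. The total can be linear in $N$. We instead estimate the outcome distributions from all past sub-experiments and optimize against the estimate, in the spirit of the GRAPA rule for a single mean~\cite{wsr}. The duality between optimal bets and least favorable nulls that we use is due to Honda and Takemura~\cite{ht} for bounded means, and to \cite{safe,lrr} in general.

\paragraph{Two-sample tests by betting.}
The closest construction is that of Turner and Gr\"unwald~\cite{tg}, building on~\cite{tlg}. They project a Bayesian estimate of two Bernoulli means onto a convex null, and for binary outcomes our rule is a version of theirs. Ramdas~\cite{r2s} attains the optimal first-order growth rate, for every limiting allocation ratio, when the null is equality of the two distributions. That null is smaller than the null of no positive average effect. For comparing two bounded means under adaptive sampling, first-order optimal statistics appear in \cite{jourdan} and \cite[Appendix~B.4]{rbandit}. They minimize over a single unknown baseline mean, so their validity rests on that mean being constant over time. Test supermartingales do not need this (Lemma~\ref{lem:drift}). We know of no earlier determination of the minimax regret for general bounded outcomes when the propensities vary.

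\paragraph{Iterated logarithms.}
Iterated-logarithm costs of data-dependent \emph{stopping} are known in estimation~\cite{kg} and for e-processes~\cite{corenflos}. Our lower bound holds at a deterministic horizon. It is caused by the choice of propensities, and the iterated logarithm multiplies the usual $\log N$.

\section{Always-On Experimentation with Arbitrary Schedules}\label{sec:setting}

We work in the setting of \cite[Section~4]{always}, where each unit is observed once. There is a countable pool of arms. The control is arm $0$ and the treatment under test is arm $1$. Unit $i=1,2,\dots$ receives an arm $A_i$ and reveals an outcome $Y_i$. Let $\cF_n=\sigma(A_1,Y_1,\dots,A_n,Y_n)$.

\begin{assumption}[Schedule]\label{ass:schedule}
Given $\cF_{i-1}$, the arm $A_i$ is drawn from a known propensity vector $\pi_i$. This vector is a Borel function of the history and satisfies $\pi_i(0)>0$.
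\end{assumption}

\begin{assumption}[Outcomes]\label{ass:outcomes}
Given $\cF_{i-1}$ and $A_i=a$, the outcome $Y_i$ has law $Q_a$ on $[0,1]$.
\end{assumption}

Both follow from the assumptions of~\cite{always}. We call $(\pi_i)$ the \emph{schedule}. It may change after every unit, forever, and its entries may be arbitrarily small. The treatment is \emph{active} in round $i$ if $\pi_i(1)>0$. Define
\[
p_i=\frac{\pi_i(1)}{\pi_i(0)+\pi_i(1)},\qquad
\xi_i=\one\{\pi_i(1)>0,\ A_i\in\{0,1\}\},\qquad
N_{n,j}=\sum_{i\le n}\xi_i\one\{A_i=j\}.
\]
A unit with $\xi_i=1$ is \emph{counted}. The number of counted units, $N_n=N_{n,0}+N_{n,1}$, is the sample size denoted $N_a(t)$ in~\cite{always}.

We write $Rf=\int f\,dR$, $\mu(R)$ for the mean of $R$, and $\pt_y$ for the point mass at $y$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

\subsection{Testing by betting under arbitrary schedules}

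Fix a threshold $\delta\in(-1,1)$; at $\delta=\pm1$ the problem is degenerate. The hypotheses are
\[
\cP=\{(P_a)_a:\mu(P_1)-\mu(P_0)\le\delta\}\qquad\text{and}\qquad
\cQ=\{(Q_a)_a:\mu(Q_1)-\mu(Q_0)>\delta\}.
\]
A \emph{test supermartingale} is a nonnegative adapted process that starts at a value at most one and is a supermartingale under every $P\in\cP$. When $\delta<0$ we also require, as in~\cite{always}, that it stay constant while the treatment is inactive.\footnote{For $\delta<0$ the null implies $\mu(P_0)\ge-\delta$, which could be tested on controls alone. No such convention is needed for $\delta\ge0$.}

Our comparator class is larger still. In a \emph{drifting null}, the outcome laws of each round are a Borel function of the history, and they must belong to $\cP$ whenever the treatment is active. For a given schedule, let
\[
\cE=\bigl\{\tW\text{ nonnegative and adapted}:\ \E[\tW_\tau]\le1\text{ for all drifting nulls and bounded stopping times }\tau\bigr\}.
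\]
The next lemma is an instance of the fork-convexity principle of~\cite{fork}.

\begin{lemma}\label{lem:drift}
Every test supermartingale belongs to $\cE$.
\end{lemma}

\section{Constructing Tests That Are Powerful under Every Schedule}\label{sec:upper}

Fix $p\in(0,1)$ and put $w_1=p$ and $w_0=1-p$. Let $\cB(p)$ be the set of pairs $b=(b_0,b_1)$ of nonnegative affine functions on $[0,1]$ such that
\begin{equation}\label{eq:bets}
w_0b_0(m_0)+w_1b_1(m_1)\le1\qquad\text{for all $m_0,m_1\in[0,1]$ with $m_1-m_0\le\delta$.}
\end{equation}
The bet $b$ multiplies the wealth by $b_{A_i}(Y_i)$. The Horvitz--Thompson bets of~\cite{always} form one line segment in the polytope $\cB(p)$, namely
\begin{equation}\label{eq:ht}
b_0(y)=1-\lambda+\lambda\,\frac{1-y}{1+w_0\delta},\qquad
b_1(y)=1-\lambda+\lambda\,\frac{1+w_0y/w_1}{1+w_0\delta},\qquad \lambda\in[0,1].
\end{equation}
For a pair $R=(R_0,R_1)$ of laws on $[0,1]$, fix a Borel selection
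\begin{equation}\label{eq:kelly}
b^{R,p}\in\argmax_{b\in\cB(p)}\ \bigl\{w_0R_0\log b_0+w_1R_1\log b_1\bigr\}.
\end{equation}
This is a concave program in four variables. The following lemma is the two-arm form of the duality in \cite{ht,lrr}.

\begin{lemma}\label{lem:dual}
The maximum in \eqref{eq:kelly} is attained, and $b^{R,p}_j>0$ holds $R_j$-almost surely. Moreover:
\begin{enumerate}[(a)]
\item $\sum_jw_jR_j(b_j/b^{R,p}_j)\le1$ for every $b\in\cB(p)$.
\item Adding mass at $0$ and $1$ to the measures $R_j(dy)/b^{R,p}_j(y)$ gives probability laws $P_0,P_1$ with $\mu(P_1)-\mu(P_0)\le\delta$.
\end{enumerate}
\end{lemma}

The best bet changes with the propensity, but the outcome laws do not. We therefore pool all counted units, add one artificial observation at each endpoint, and solve \eqref{eq:kelly} at the current propensity:
\begin{equation}\label{eq:process}
\widehat Q_{i,j}=\frac{\pt_0+\pt_1+\sum_{l<i}\xi_l\one\{A_l=j\}\pt_{Y_l}}{N_{i-1,j}+2},\qquad
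\widehat b_i=b^{\widehat Q_i,p_i},\qquad
W_n=\prod_{i\le n:\,\xi_i=1}\widehat b_{i,A_i}(Y_i).
\end{equation}
The artificial observations make both components of $\widehat b_i$ strictly positive. Let $W^Q$ be the oracle process that uses $b^{Q,p_i}$ in place of $\widehat b_i$.

\begin{proposition}\label{prop:valid}
Both $W$ and $W^Q$ are test supermartingales. For every $\tW\in\cE$ and $x>0$, we have $\PP_Q(\sup_n\tW_n/W^Q_n>x)\le1/x$.
\end{proposition}

In particular, $W$ can be used in the false discovery rate procedure of \cite[Proposition~3.2]{always}, whose proof uses the statistics only through their being test supermartingales. To state the guarantee of power we need one more definition.

\begin{definition}
A schedule is \emph{outcome-blind} if each $\pi_i$ depends on the history only through past assignments, or if $p_i$ equals one fixed constant in all active rounds.
\end{definition}

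The second case covers equal allocation among the active arms, even when arms are added and removed on the basis of the data.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Fix $\delta\in(-1,1)$, and let Assumptions~\ref{ass:schedule} and~\ref{ass:outcomes} hold with any schedule and any $Q$. For $\tW\in\cE$, put $\cR_n=\log\tW_n-\log W_n$.
\begin{enumerate}[(i)]
\item For every integer $m\ge16$,
\[
\E_Q\Bigl[\sup_{n:\,N_n\le m}\cR_n\Bigr]\le C\log m\,\log\log m .
\]
\item Let $\beta\in(0,1)$ and $\bar N_n=\max(N_n,16)$. With probability at least $1-\beta$,
\[
\cR_n\le C\log\bar N_n\,\bigl(\log\log\bar N_n+\log^2(e/\beta)\bigr)\qquad\text{for all }n .
\]
Consequently $\limsup_n\cR_n/(\log N_n\log\log N_n)\le C$ almost surely on $\{N_n\to\infty\}$.
\item If the schedule is outcome-blind, the bound in (i) improves to $C\log m$.
\end{enumerate}
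\end{theorem}

Part (ii) gives $\liminf_n N_n^{-1}(\log W_n-\log\tW_n)\ge0$ almost surely on $\{N_n\to\infty\}$. It also covers the regime of \cite[Definition~4.3]{always}, a sequence of finite experiments whose smallest sub-experiment has size $\underline n\to\infty$. There, positivity makes the number of counted units eventually at least a constant multiple of $\underline n$, so it suffices to take $\beta=\underline n^{-2}$ and apply the Borel--Cantelli lemma.

Appendix~\ref{app:upper} proves the theorem. The difficulty is that the schedule sees the data, so it can choose the propensity at which the current estimate is worst. We bound the loss in each round by one term per arm. Each term is the supremum of a one-parameter empirical process that does not involve the propensity. After $k$ observations it has size $O(\log\log k/k)$, whatever the outcome law, and summing over $k$ gives the rate.

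The next example shows that the gain over~\cite{always} is already visible in the first-order growth rate.

\begin{proposition}\label{prop:example}
Let $\delta=0$, $Q_1=\pt_1$, and $Q_0=\mathrm{Bernoulli}(1-\eps)$ with $0<\eps\le1/4$. Suppose that $p_i=1/2$ in all rounds and $N_n\to\infty$. The following hold almost surely.
\begin{enumerate}[(a)]
\item $\liminf_nN_n^{-1}\log W_n\ge(\eps\log2)/2$.
\item Any process $\tW$ built from predictable bets of the form \eqref{eq:ht} has $\limsup_nN_n^{-1}\log\tW_n\le\eps^2/6$.
\item If every sub-experiment contains one unit, the restarted universal portfolio of~\cite{always} tends to zero exponentially fast in $N_n$.
\end{enumerate}
\end{proposition}

\section{The Price of Adaptive Schedules}\label{sec:lower}

Neither rate in Theorem~\ref{thm:upper} can be improved, even by a test designed for the given schedule and horizon. The schedules below use only arms $0$ and $1$, so $N_n=n$.

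\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for all $\delta\in(-1,1)$, $\eta\in(0,1/4]$, and $n\ge n_0(\delta,\eta)$.
\begin{enumerate}[(i)]
\item There is a schedule with $|p_i-1/2|\le\eta$ for all $i$ under which
\[
\inf_{\tW\in\cE}\ \sup_{Q\in\cQ}\ \E_Q\bigl[\log W^Q_n-\log\tW_n\bigr]\ge c\log n\,\log\log n .
\]
\item There is a constant schedule with $|p_i-1/2|\le\eta$ under which the same quantity is at least $c\log n$.
\end{enumerate}
\end{theorem}

Since $W^Q\in\cE$, Theorems~\ref{thm:upper} and~\ref{thm:lower} establish the two minimax rates announced in the introduction.

The proof, in Appendix~\ref{app:lower}, places rare treated outcomes at about $\log n$ geometric scales near zero. A small change of propensity selects the scale that determines the optimal bet. We put a Cantor prior on each scale, under which the posterior variance is occasionally much larger than usual. Among so many scales, there is typically one where it is larger by a factor of order $\log\log n$, and the schedule keeps selecting such a scale.

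\section{Conclusion}

Pooling the outcome data across sub-experiments, and recomputing the bet at each propensity, gives a test that is log-optimal under every predictable schedule and against every e-process that is valid under drift. Letting the propensities respond to the outcomes multiplies the minimax regret by a factor of order $\log\log N$.

Two questions remain open. Our constants are far from optimized, and we do not know the sharp leading constant in either rate. We have also treated only units that are observed once, and not the model with repeated observations in \cite[Appendix~B]{always}.

\appendix

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $\tW$ be a test supermartingale. Fix $P\in\cP$ and a history $h$ of length $i-1$ in which every assignment had positive propensity. Since $\delta>-1$, some $P'\in\cP$ has atoms at all the outcomes in $h$: put nearly all the mass of arm $1$ at $0$ and nearly all the mass of arm $0$ at $1$. The armwise mixture $(1-t)P+tP'$, for $t\in(0,1)$, is null and gives $h$ positive probability. The supermartingale inequality for this mixture therefore holds at $h$. Dropping the contribution of $P'$ and letting $t\downarrow0$ gives
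\[
\sum_a\pi_i(a)\int\tW_i(h,a,y)\,P_a(dy)\le\tW_{i-1}(h).
\]
In inactive rounds this inequality holds for arbitrary $P$. For $\delta\ge0$, replacing $P_1$ by $\pt_0$ makes $P$ null without changing the left side. For $\delta<0$, the process does not move. Thus $\tW$ is a supermartingale under every drifting null, and optional stopping completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Identify $b$ with $(b_0(0),b_0(1),b_1(0),b_1(1))\in\R_+^4$, and let
\[
\cN=\bigl\{(w_0(1-m_0),\,w_0m_0,\,w_1(1-m_1),\,w_1m_1):\ m_0,m_1\in[0,1],\ m_1-m_0\le\delta\bigr\}.
\]
Then $\cB(p)=\{b\ge0:\langle b,\nu\rangle\le1\text{ for all }\nu\in\cN\}$. The set $\cN$ is compact and convex and contains a strictly positive vector, so $\cB(p)$ is compact. The objective is upper semicontinuous and vanishes at $b\equiv1$. Hence a maximizer $b^*$ exists, and $b^*_j>0$ holds $R_j$-almost surely.

For $b\in\cB(p)$ and $0<t\le1/2$, optimality gives $\sum_jw_jR_j[t^{-1}\log(1-t+tb_j/b_j^*)]\le0$. The integrands are at least $-2$, so Fatou's lemma as $t\downarrow0$ proves (a).

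Define $g\in\R_+^4$ by $\langle b,g\rangle=\sum_jw_jR_j(b_j/b_j^*)$; it is finite by (a) with $b\equiv1$. Suppose that $g$ lies outside the closed convex set $\cN-\R_+^4$. A strictly separating vector $b$ must be nonnegative and nonzero, and can be scaled so that $\max_{\nu\in\cN}\langle b,\nu\rangle=1<\langle b,g\rangle$. This contradicts (a). Therefore $g\le\nu$ for some $\nu\in\cN$, which means
\[
\int\frac{1-y}{b_j^*(y)}\,R_j(dy)\le1-m_j,\qquad\int\frac{y}{b_j^*(y)}\,R_j(dy)\le m_j,\qquad m_1-m_0\le\delta .
\]
Add the first deficit as an atom at $0$ and the second as an atom at $1$. The result is a probability law with mean $m_j$, which proves (b).\qed

\subsection{Proof of Proposition~\ref{prop:valid}}

Let $b\in\cB(p_i)$ be predictable. Under $P\in\cP$, given $\cF_{i-1}$ and $\xi_i=1$, the factor $b_{A_i}(Y_i)$ has mean $\sum_jw_jb_j(\mu(P_j))\le1$. So $W$ and $W^Q$ are test supermartingales.

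Let $\PP^*$ be the drifting null that, in active rounds, gives arms $0$ and $1$ the laws of Lemma~\ref{lem:dual}(b) for $(Q,p_i)$, selected measurably in $p_i$. All other outcomes follow $Q$. Multiplying the one-step inequalities between measures shows that $(1/W_n^Q)\,d\PP_Q\le d\PP^*$ on $\cF_n$. Hence $\E_Q[\tW_\tau/W^Q_\tau]\le\E^*[\tW_\tau]\le1$ for every bounded stopping time $\tau$. Apply this to the first time the ratio exceeds $x$, truncated at $n$, and let $n\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof rests on an inequality for a single arm, which is proved in Appendix~\ref{app:onearm}. For a strictly positive affine function $f$ on $[0,1]$, put $z(f)=\log(f(0)/f(1))$.

\begin{lemma}\label{lem:onearm}
Let $k\ge0$, let $X_1,\dots,X_k$ be i.i.d.\ from a law $R$ on $[0,1]$, and put
\[
\widehat R=\frac{\pt_0+\pt_1+\sum_{i\le k}\pt_{X_i}}{k+2},\qquad \bar R=\frac{\pt_0+\pt_1+kR}{k+2}.
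\]
There is a continuous random function $V:\R\to[0,\infty)$, determined by $R$ and $X_1,\dots,X_k$, such that all strictly positive affine $f,g$ satisfy
\begin{equation}\label{eq:onearm}
2R\bigl(\sqrt{f/g}-1\bigr)-3\widehat R(f/g-1)-2\bar R(g/f-1)\le\frac{V(z(f))}{k+2}.
\end{equation}
Moreover, $\sup_z\E V(z)\le C$, and $\|\sup_zV(z)\|_{L^q}\le C(\log\log(k+16)+q^2)$ for all $q\ge1$.
\end{lemma}

We realize the experiment as follows. For $j\in\{0,1\}$, draw an i.i.d.\ sequence $X_{j,1},X_{j,2},\dots$ from $Q_j$, and give the outcome $X_{j,k}$ to the $k$th counted unit in arm $j$. The two sequences, the randomness used for assignments, and the randomness used for all other outcomes are independent. Let $V_{j,k}$ be the function of Lemma~\ref{lem:onearm} for $X_{j,1},\dots,X_{j,k}$.

\begin{proof}[Proof of a pathwise regret bound]
Fix an active round $i$. Write $k_j=N_{i-1,j}$, $(w_0,w_1)=(1-p_i,p_i)$, and $\bar Q_j=(\pt_0+\pt_1+k_jQ_j)/(k_j+2)$. The bet $\bar b=b^{\bar Q,p_i}$ is strictly positive. Define the $\cF_{i-1}$-measurable quantities
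\[
u_j=\frac{b_j^{Q,p_i}}{\bar b_j},\qquad r_j=\frac{\bar b_j}{\widehat b_{i,j}},\qquad
\zeta_{i,j}=\frac{2+V_{j,k_j}(z(\bar b_j))}{k_j+2},
\]
\[
\Gamma_j=\bar Q_j(u_j-1)+3\widehat Q_{i,j}(r_j-1)+2\bar Q_j(1/r_j-1).
\]
Clearly $\Gamma_j\ge-6$. Three applications of Lemma~\ref{lem:dual}(a) give $\sum_jw_j\Gamma_j\le0$.

A ratio of affine functions with positive denominator is monotone, so $u_j(0)+u_j(1)\ge Q_ju_j$. With $x=Q_ju_j$, Jensen's inequality then gives
\[
2Q_j(\sqrt{u_j}-1)-\bar Q_j(u_j-1)\le2\sqrt x-1-\frac{k_j+1}{k_j+2}\,x\le\frac1{k_j+1}\le\frac2{k_j+2}.
\]
Add \eqref{eq:onearm} with $f=\bar b_j$ and $g=\widehat b_{i,j}$, and use
\[
12\bigl((ur)^{1/12}-1\bigr)\le4\bigl((ur)^{1/4}-1\bigr)\le2(\sqrt u-1)+2(\sqrt r-1).
\]
Since $1+\Gamma_j/12\ge1/2$, we obtain
\[
Q_j\bigl[(u_jr_j)^{1/12}\bigr]\le1+\frac{\Gamma_j+\zeta_{i,j}}{12}\le\Bigl(1+\frac{\Gamma_j}{12}\Bigr)e^{\zeta_{i,j}/6}.
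\]
Divide by $e^{\zeta_{i,j}/6}$ and average with the weights $w_j$. This shows that
\[
M_n=(W_n^Q/W_n)^{1/12}e^{-Z_n/6},\qquad\text{where}\quad Z_n=\sum_{i\le n:\,\xi_i=1}\zeta_{i,A_i},
\]
is a nonnegative supermartingale under $Q$ with $M_0=1$. Therefore
\begin{equation}\label{eq:pathwise}
\cR_n\le\Xi+2Z_n,\qquad\text{where}\quad\Xi=\sup_l\log^+(\tW_l/W_l^Q)+12\sup_l\log^+M_l .
\end{equation}
By Proposition~\ref{prop:valid} and Ville's inequality, each of the two suprema exceeds $x$ with probability at most $e^{-x}$. Thus $\E\,\Xi\le13$ and $\PP(\Xi>13x)\le2e^{-x}$.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
Each pair $(j,k_j)$ contributes to $Z_n$ at most once. Hence, whenever $N_n\le m$,
\[
Z_n\le\Sigma_m\coloneqq\sum_{j=0}^1\sum_{k=0}^{m-1}\frac{2+\sup_zV_{j,k}(z)}{k+2}.
\]
By Lemma~\ref{lem:onearm} and Minkowski's inequality, $\|\Sigma_m\|_{L^q}\le C\log m\,(\log\log m+q^2)$ for $m\ge16$. Taking $q=1$ proves (i).

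For $l\ge2$, put $m_l=2^{2^l}$ and $q_l=\log(2l^2/\beta)$. By Markov's inequality, $\Sigma_{m_l}>e\|\Sigma_{m_l}\|_{L^{q_l}}$ has probability at most $e^{-q_l}$, and these probabilities sum to less than $\beta/2$. Also $q_l^2\le C(\log\log m_l+\log^2(e/\beta))$. So with probability at least $1-\beta$, we have both $\Xi\le13\log(4/\beta)$ and
\[
\Sigma_{m_l}\le C\log m_l\,\bigl(\log\log m_l+\log^2(e/\beta)\bigr)\qquad\text{for all }l\ge2 .
\]
For each $n$, use the smallest $m_l\ge\bar N_n$, which is at most $\bar N_n^2$. With \eqref{eq:pathwise}, this proves the bound in (ii). The almost-sure statement follows by letting $n\to\infty$ and then $\beta\downarrow0$.
\end{proof}

\begin{proof}[Proof of part (iii)]
For fixed $Q$, the argument $z(\bar b_j)$ in $\zeta_{i,j}$ depends only on $(p_i,k_0,k_1)$. Suppose first that the schedule depends only on past assignments. Condition on the whole assignment sequence, which is independent of the $X_{j,k}$. All the arguments are then fixed, so $\zeta_{i,j}$ has conditional mean at most $C/(k_j+2)$. Summing over the first $m$ counted units gives $C\log m$, and \eqref{eq:pathwise} finishes the proof.

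Suppose next that $p_i=p$ in all active rounds. The arms of the successive counted units can then be read from a further independent i.i.d.\ $\mathrm{Bernoulli}(p)$ sequence. On $\{N_n\le m\}$, the sum $Z_n$ is at most the corresponding sum over the first $m$ entries of this sequence. Condition on the sequence and argue as before.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

The bet $b_0(y)=2-y$, $b_1(y)=y$ belongs to $\cB(1/2)$ and has growth rate $(\eps\log2)/2$. Theorem~\ref{thm:upper}(ii) and the strong law of large numbers give (a).

The bets \eqref{eq:ht} pay $1+\lambda D$, where $D=(2A-1)Y$. For $\lambda^*=\eps/(2-\eps)$ we have $\E_Q[D/(1+\lambda^*D)]=0$. The ratio of $\tW$ to the wealth of the constant bet $\lambda^*$ is thus a nonnegative martingale, and is almost surely bounded. The growth rate of that constant bet is
\[
\frac\eps2\log(1+\lambda^*)+\frac{1-\eps}2\log(1-\lambda^{*2})
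\le\frac{\eps\lambda^*-(1-\eps)\lambda^{*2}}2\le\frac{\eps^2}{8(1-\eps)}\le\frac{\eps^2}6,
\]
which proves (b). A freshly restarted universal portfolio bets $\lambda=1/2$. This bet has growth rate $\frac12\log\frac32-\frac{1-\eps}2\log2<0$, which proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following property of a Cantor prior, proved in Appendix~\ref{app:cantor}.

\begin{lemma}\label{lem:cantor}
Let $r_0\ge2$ be an integer, and let $\vartheta=\frac12+\sum_{r\ge r_0}\eps_r4^{-r}$ with independent uniform signs $\eps_r$. Given $\vartheta$, let $K\sim\mathrm{Binomial}(N,\vartheta)$. There are universal $c_1,C_1>0$ such that, for $L\ge2$ and $N\ge C_1L^616^{r_0}$,
\[
\PP\bigl(\Var(\vartheta\mid K)\ge c_1L^2/N\bigr)\ge e^{-C_1L^2}.
\]
\end{lemma}

The proof of the theorem has four steps. Throughout, $n$ is sufficiently large in terms of $\delta$ and $\eta$.

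\paragraph{Step 1: the alternatives.}
Put
\[
d=1+\delta,\qquad J=\lfloor(\log n)/20\rfloor,\qquad\gamma=J^{-2},\qquad x_\ell=4^{-J-\ell},\qquad\rho_\ell=\gamma x_\ell\qquad(1\le\ell\le J).
\]
Then $\rho_\ell\ge J^{-2}16^{-J}\ge n^{-1/4}$. Choose $r_0$ with $J^2\le4^{r_0}<4J^2$. Draw $\vartheta_1,\dots,\vartheta_J$ independently from the prior of Lemma~\ref{lem:cantor}, so that $|\vartheta_\ell-\frac12|\le\frac43J^{-2}$.

Under $Q^\vartheta$, the control outcome is $0$ and the treated outcome is $d\cdot X$. Here $X=x_\ell$ with probability $\rho_\ell\vartheta_\ell$, $X=2x_\ell$ with probability $\rho_\ell(1-\vartheta_\ell)$, and $X=1/2$ with the remaining probability. These atoms are distinct, and we call $\{x_\ell,2x_\ell\}$ the $\ell$th \emph{block}. The treatment effect tends to $d/2>\delta$ uniformly in $\vartheta$, so $Q^\vartheta\in\cQ$.

\paragraph{Step 2: each block has its own propensity.}
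For $s\in[0,1]$ let $F_\vartheta(s)=\E_\vartheta[(s+1)/(s+X)]$, and let $F_\circ$ be this function when all coordinates of $\vartheta$ equal $1/2$. Define $p^{(\ell)}=1/F_\circ(x_\ell)$. The blocks contribute at most $2J\gamma=2/J$ to $F_\circ(x_\ell)$, and the atom at $1/2$ contributes $2+o(1)$. Hence $p^{(\ell)}\to1/2$ uniformly in $\ell$, and in particular $|p^{(\ell)}-1/2|\le\eta$.

On the interval $I_\ell=[x_\ell/2,2x_\ell]$ we have
\begin{equation}\label{eq:slope}
\frac{\gamma}{32x_\ell}\le-F_\vartheta'(s)=\E_\vartheta\frac{1-X}{(s+X)^2}
\le2+\sum_{m\le\ell}\frac\gamma{x_m}+\sum_{m>\ell}\frac{4\gamma x_m}{x_\ell^2}\le\frac{3\gamma}{x_\ell}.
\end{equation}
The lower bound comes from block $\ell$ alone. For the last inequality, each sum is at most $4\gamma/(3x_\ell)$, and $\gamma/x_\ell\to\infty$. We also have
\begin{equation}\label{eq:partial}
\frac{\partial F_\vartheta(s)}{\partial\vartheta_m}=\frac{\gamma(s+1)x_m^2}{(s+x_m)(s+2x_m)}\in[0,\gamma],
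\qquad\text{and}\qquad
\frac{\partial F_\vartheta(s)}{\partial\vartheta_\ell}\ge\frac\gamma{12}\quad\text{for }s\in I_\ell .
\end{equation}
By \eqref{eq:partial}, $|F_\vartheta(x_\ell)-1/p^{(\ell)}|\le4\gamma/(3J)<\gamma/64$. By \eqref{eq:slope}, the equation $F_\vartheta(s)=1/p^{(\ell)}$ therefore has a unique root $s=s_\ell(\vartheta)$ in $I_\ell$.

We claim that the optimal bet for $Q^\vartheta$ at $p=p^{(\ell)}$ is
\[
b_1(y)=\frac{s+y/d}{p(s+1)},\qquad b_0(y)=\frac{(1-y)/d}{(1-p)(s+1)} .
\]
It lies in $\cB(p)$ because
\begin{equation}\label{eq:budget}
(1-p)b_0(m_0)+pb_1(m_1)=\frac{s+(1+m_1-m_0)/d}{s+1}.
\end{equation}
The measure $P_1=Q_1^\vartheta/b_1$ has mass $pF_\vartheta(s)=1$. Let $P_0$ put mass $1/b_0(0)=d(1-p)(s+1)$ at $0$ and the rest at $1$; this is possible because the mass tends to $d/2<1$. Then $P_0b_0=P_1b_1=1$, and \eqref{eq:budget} gives $\mu(P_1)-\mu(P_0)=\delta$. So $P$ is null, and $P_j\ge Q_j^\vartheta/b_j$ for both $j$. Consequently every function $E(A,Y)\ge0$ satisfies
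\begin{equation}\label{eq:numeraire}
\E_{Q^\vartheta}\bigl[E(A,Y)/b_A(Y)\bigr]\le\E_P[E(A,Y)]\qquad\text{when }A\sim\mathrm{Bernoulli}(p).
\end{equation}
By Jensen's inequality $b$ solves \eqref{eq:kelly}. By strict concavity it agrees almost surely with $b^{Q^\vartheta,p}$, which proves the claim.

Let $B_\ell(\vartheta)=\log b_1(d\,x_\ell)=\log\frac{s+x_\ell}{p(s+1)}$. Suppose that $\vartheta$ and $\vartheta'$ differ only in coordinate $\ell$. Then \eqref{eq:slope} and \eqref{eq:partial} give $|s_\ell(\vartheta)-s_\ell(\vartheta')|\ge x_\ell|\vartheta_\ell-\vartheta_\ell'|/36$. The derivative of $\log\frac{s+x_\ell}{s+1}$ on $I_\ell$ is at least $\frac1{3x_\ell}-1\ge\frac1{4x_\ell}$. Hence
\begin{equation}\label{eq:separation}
|B_\ell(\vartheta)-B_\ell(\vartheta')|\ge|\vartheta_\ell-\vartheta_\ell'|/144 .
\end{equation}

\paragraph{Step 3: regret dominates posterior variance.}
Consider any schedule of the form $p_i=p^{(\ell_i)}$ with $\ell_i$ predictable, and any $\tW\in\cE$. All the laws $Q^\vartheta$ give positive probability to the same finite set of histories of length $n$. We may assume that $\tW_n>0$ on this set, since otherwise the expected regret is infinite.

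Let $\cY$ consist of $0$, $1$, and the possible treated outcomes. Let $\cP_\cY$ be the compact set of null pairs supported on $\cY$. On histories with outcomes in $\cY$, define by backward induction
\[
\overline W_n=\tW_n,\qquad\overline W_{i-1}(h)=\max_{P\in\cP_\cY}\sum_{j=0}^1\pi_i(j)\int\overline W_i(h,j,y)\,P_j(dy).
\]
The maximizers define a drifting null under which $\tW_n$ has mean $\overline W_0$, so $\overline W_0\le1$. Some member of $\cP_\cY$ has full support, so every $\overline W_i$ is almost surely positive under $Q^\vartheta$. The ratios $E_i=\overline W_i/\overline W_{i-1}$ satisfy $\tW_n\le\prod_{i\le n}E_i$, and they have one-step mean at most one under each $P\in\cP_\cY$.

Let $E_i^\vartheta$ be the $i$th factor of the oracle wealth. Put $\phi(x)=e^x-1-x$, and note that $\phi(x)\ge\min(x^2,1)/3$. By \eqref{eq:numeraire}, $E_i/E_i^\vartheta$ has conditional mean at most one under $Q^\vartheta$. Therefore
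\[
\E_{Q^\vartheta}\bigl[\log(E_i^\vartheta/E_i)\mid\cF_{i-1}\bigr]
\ge\E_{Q^\vartheta}\bigl[\phi(\log(E_i/E_i^\vartheta))\mid\cF_{i-1}\bigr]
\ge\frac{\rho_\ell}{16}\,\phi\bigl(a_i-B_\ell(\vartheta)\bigr).
\]
Here $\ell=\ell_i$, and $a_i$ is the $\cF_{i-1}$-measurable value of $\log E_i$ at $(A_i,Y_i)=(1,d\,x_\ell)$. The last step keeps only this outcome, whose probability is $p_i\rho_\ell\vartheta_\ell\ge\rho_\ell/16$.

We now average over the prior. Realize the treated outcomes as successive entries of one sequence that is i.i.d.\ given $\vartheta$. Among its first $k$ entries, let $n_{\ell,k}$ count those in block $\ell$, and let $K_{\ell,k}$ count those with $X=x_\ell$. The schedule does not depend on $\vartheta$, so the likelihood of a history with $k$ treated units is proportional to $\prod_\ell\vartheta_\ell^{K_{\ell,k}}(1-\vartheta_\ell)^{n_{\ell,k}-K_{\ell,k}}$. The coordinates of $\vartheta$ are thus independent under the posterior, with variances
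\[
v_{\ell,k}=\Var(\vartheta_\ell\mid n_{\ell,k},K_{\ell,k}).
\]
As in Assouad's method, draw $\vartheta$ from the posterior and obtain $\vartheta'$ by redrawing coordinate $\ell$. Both have the posterior law, and $(\vartheta_\ell-\vartheta'_\ell)^2$ has mean $2v_{\ell,k}$. By \eqref{eq:separation},
\[
\phi\bigl(a_i-B_\ell(\vartheta)\bigr)+\phi\bigl(a_i-B_\ell(\vartheta')\bigr)\ge\frac13\Bigl(\frac{\vartheta_\ell-\vartheta_\ell'}{288}\Bigr)^2 .
\]
Summing over the rounds, with expectations now including the prior, we conclude that
\begin{equation}\label{eq:bayes}
\E\bigl[\log W_n^{Q^\vartheta}-\log\tW_n\bigr]\ge c\,\E\sum_{i=1}^n\rho_{\ell_i}\,v_{\ell_i,N_{i-1,1}} .
\end{equation}

\paragraph{Step 4: the schedule.}
For part (i), when $k$ treated units have been seen, let $\ell_i$ be the smallest maximizer of $\rho_\ell v_{\ell,k}$. This rule uses only the observed data. Put $L^2=(\log J)/(2C_1)$, and fix $k\in[n^{1/2},n^{3/4}]$.

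The counts $n_{\ell,k}$ are independent of $\vartheta$, and their means satisfy $k\rho_\ell\ge n^{1/4}$. By Chebyshev's inequality, with probability at least $1-4Jn^{-1/4}$ each $n_{\ell,k}$ lies in $[k\rho_\ell/2,2k\rho_\ell]$. Condition on such counts. The pairs $(\vartheta_\ell,K_{\ell,k})$ are then independent. Lemma~\ref{lem:cantor} applies to each of them, because $L^616^{r_0}$ is polylogarithmic in $n$. So the events $\{\rho_\ell v_{\ell,k}\ge c_1L^2/(2k)\}$ are conditionally independent, and each has conditional probability at least $J^{-1/2}$. Hence
\[
\PP\Bigl(\max_\ell\rho_\ell v_{\ell,k}\ge\frac{c_1L^2}{2k}\Bigr)\ge1-4Jn^{-1/4}-e^{-\sqrt J}.
\]
Since $p_i\ge1/4$, the event $\{N_{n-1,1}\ge n^{3/4}\}$ has probability $1-o(1)$. On this event, every integer $k\in[n^{1/2},n^{3/4}]$ equals $N_{i-1,1}$ for some $i\le n$. The right side of \eqref{eq:bayes} is therefore at least
\[
c\sum_{n^{1/2}\le k\le n^{3/4}}\frac{L^2}k\ge c\log n\,\log\log n .
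\]
A supremum is at least an average, so part (i) follows.

For part (ii), take $\ell_i=1$ for all $i$, and $L=2$. The same argument shows that $\rho_1v_{1,k}\ge2c_1/k$ with probability at least $e^{-4C_1}-o(1)$, uniformly over the same range of $k$. Then \eqref{eq:bayes} gives $c\log n$.\qed

\section{Auxiliary Results}\label{app:aux}

\subsection{A maximal inequality for ratios of affine functions}

For $z\in\R$ and $y\in[0,1]$, let $S_z(y)=y/(y+e^z(1-y))$. The next proof splits the range of $z$ in two. On one part we bound a supremum by the length of a curve on the sphere, following Hotelling~\cite{hotelling} and Davies~\cite{davies}. On the other part $S_z$ behaves like a step function, and we use partial sums.

\begin{lemma}\label{lem:curve}
Fix $k\ge1$ and $y_1,\dots,y_k\in[0,1]$. Let $\Pi_z$ be the orthogonal projection of $\R^k$ onto the span of $(1,\dots,1)$ and $(S_z(y_i))_{i\le k}$. Let $\eps$ be uniform on $\{-1,1\}^k$. For all $z_0\in\R$ and $a>0$,
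\[
\E\sup_ze^{\|\Pi_z\eps\|^2/64}\le C\log(k+2),\qquad
\E\sup_ze^{\|\Pi_z\eps\|^2/64-a|z-z_0|}\le C(1+1/a).
\]
\end{lemma}

\begin{proof}
We use the standard bounds $\E e^{\langle\eps,v\rangle^2/4}\le\sqrt2$ and $\E\langle\eps,v\rangle^4\le3$ for unit vectors $v$. The first settles the case in which all $y_i$ are equal.

Otherwise, order the points so that $y_1\ge\dots\ge y_k$. Let $\mu=\mu(z)\in(0,1)$ and $\sigma=\sigma(z)>0$ be the empirical mean and standard deviation of $S=(S_z(y_i))_i$. Define the unit vector $v(z)=(S-\mu)/(\sqrt k\sigma)$, and put $G(z)=\langle\eps,v(z)\rangle$ and $\Phi(z)=e^{G(z)^2/32}$. Since $\|\Pi_z\eps\|^2=(\sum_i\eps_i)^2/k+G(z)^2$, convexity shows that it suffices to prove both bounds with $\Phi(z)$ in place of $e^{\|\Pi_z\eps\|^2/64}$.

\emph{The speed of the curve.} We have $S'=-S(1-S)$ coordinatewise. The vector $\sqrt k\sigma v'$ is the component of $S'$ orthogonal to the constants and to $S$. Hence $\|v'\|\le\sd(S'+tS)/\sd(S)$ for every real $t$. An $\alpha$-Lipschitz map multiplies an empirical standard deviation by at most $\alpha$. For $t=0,1,-1$, the vector $S'+tS$ equals $-S(1-S)$, $S^2$, and $(1-S)^2-1$, respectively. With $\omega=\log(\mu/(1-\mu))$, this gives
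\begin{equation}\label{eq:speed}
\|v'\|\le\min\{1,\,2k\mu,\,2k(1-\mu)\}\le\min\{1,\,2ke^{-|\omega|}\}.
\end{equation}
By H\"older's inequality, $\E|\Phi'|\le\frac1{16}\|G\|_{L^4}\|G'\|_{L^4}\|\Phi\|_{L^2}\le\|v'\|$. The second claim of the lemma now follows by taking expectations in
\[
\sup_ze^{-a|z-z_0|}\Phi(z)\le\Phi(z_0)+\int_\R e^{-a|z-z_0|}|\Phi'(z)|\,dz .
\]

\emph{Small variance.} Let $O=\{z:\sigma^2<\mu(1-\mu)/2\}$, which is open and does not depend on $\eps$. We have $\omega'=-1+\sigma^2/(\mu(1-\mu))$. So $\omega$ is nonincreasing everywhere, and $|\omega'|\ge1/2$ on $O$. By \eqref{eq:speed} and a change of variables,
\[
\E\int_O|\Phi'(z)|\,dz\le2\int_\R\min\{1,2ke^{-|u|}\}\,du=4(1+\log(2k)).
\]
Either $O=\R$, or every component of $O$ has an endpoint outside $O$. In both cases,
\[
\sup_z\Phi(z)\le\Phi(0)+\sup_{z\notin O}\Phi(z)+\int_O|\Phi'(z)|\,dz,
\]
where an empty supremum is zero. It remains to bound the middle term.

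\emph{Large variance.} Let $\Lambda_1=\max_{1\le m\le k}(\sum_{i\le m}\eps_i)^2/m$, and define $\Lambda_2$ in the same way for the reversed sequence. For $0\le m\le k$, the Cauchy--Schwarz inequality gives
\[
D_m\coloneqq\frac{k-m}k\sum_{i\le m}\eps_i-\frac mk\sum_{i>m}\eps_i,\qquad D_m^2\le(\Lambda_1+\Lambda_2)\frac{m(k-m)}k .
\]
Let $m(u)=\#\{i:S_z(y_i)>u\}$. Then $\int_0^1m(u)\,du=k\mu$ and $\langle\eps,S-\mu\rangle=\int_0^1D_{m(u)}\,du$. Jensen's inequality yields $\langle\eps,S-\mu\rangle^2\le(\Lambda_1+\Lambda_2)k\mu(1-\mu)$. Thus $G(z)^2\le2(\Lambda_1+\Lambda_2)$ for $z\notin O$, and $\E\sup_{z\notin O}\Phi(z)\le\E e^{\Lambda_1/8}$.

Finally, split the range of $m$ into the blocks $2^l\le m<2^{l+1}$, extending the sign sequence if necessary. L\'evy's inequality states that the maximum absolute partial sum has at most twice the tail probability of the final absolute sum. Therefore
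\[
\E e^{\Lambda_1/8}\le\sum_{0\le l\le\log_2k}2\,\E\exp\biggl\{\frac{(\sum_{i\le2^{l+1}}\eps_i)^2}{4\cdot2^{l+1}}\biggr\}\le2\sqrt2\,(1+\log_2k).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onearm}}\label{app:onearm}

We replace the ratio $f/g$ by a bounded transform, a device from $\rho$-estimation~\cite{bb}. We then symmetrize with a quadratic offset, as in~\cite{lrs}. Define
\[
U(\psi)=\sum_{i=1}^k\bigl\{6(R\psi-\psi(X_i))-R\psi^2-\psi(X_i)^2\bigr\},\qquad
U_z=\sup_{\psi\in\operatorname{span}(1,S_z)}U(\psi)\in[0,18k],
\]
and let $T=\sup_I\{kR(I)/2-\#\{i:X_i\in I\}\}\ge0$, where $I$ ranges over all half-lines. We show that the function
\[
V(z_0)=\sup_z\{U_z-|z-z_0|\}+\tfrac43(T+1)^2+6,
\]
which is nonnegative and $1$-Lipschitz, has the required properties.

\begin{proof}[Proof of inequality \eqref{eq:onearm}]
Put $r=f/g$ and $\psi=(r-1)/(r+1)=(f-g)/(f+g)$. Let $H=\max r$ and $H'=\max(1/r)$. Both maxima are attained at endpoints of $[0,1]$, since $r$ is monotone. For $z=z(f+g)$, the function $f+g$ is a multiple of $y+e^z(1-y)$, so $\psi\in\operatorname{span}(1,S_z)$. Moreover,
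\begin{equation}\label{eq:shape}
|z-z(f)|=\Bigl|\log\frac{1+1/r(0)}{1+1/r(1)}\Bigr|\le\log(1+H')\le H' .
\end{equation}
With $\varphi=2\sqrt r\,\max(\psi,0)^2$, direct calculation gives
\begin{gather*}
r-1=2\psi+(r+1)\psi^2,\qquad 1/r-1=-2\psi+(1+1/r)\psi^2\ge-2\psi+\psi^2,\\
2(\sqrt r-1)=2\psi+\frac{2\sqrt r\,(r+1)}{(1+\sqrt r)^2}\,\psi^2\le2\psi+\psi^2+\varphi .
\end{gather*}
The last inequality holds because the fraction is at most $1$ when $r\le1$, and at most $2\sqrt r$ always.

The function $\varphi$ is nonnegative and monotone in $y$. It satisfies $\varphi\le2\sqrt H$ and $\varphi\le(r+1)\psi^2$. Integrating the definition of $T$ over the level sets of $\varphi$ gives
\[
kR\varphi\le2\sum_i\varphi(X_i)+2T\max\varphi\le2\sum_i(r(X_i)+1)\psi(X_i)^2+4T\sqrt H .
\]
Combining these relations, we get
\[
2kR(\sqrt r-1)-3\sum_i(r(X_i)-1)-2kR(1/r-1)\le U(\psi)+4T\sqrt H .
\]
Now $k+2$ times the left side of \eqref{eq:onearm} equals the left side of this display plus
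\[
4R(\sqrt r-1)-3\bigl(r(0)+r(1)-2\bigr)-2\bigl(1/r(0)+1/r(1)-2\bigr)\le4\sqrt H-3H-2H'+6 .
\]
Since $4(T+1)\sqrt H-3H\le\frac43(T+1)^2$, the total is at most $U_z-2H'+\frac43(T+1)^2+6$. By \eqref{eq:shape}, this is at most $V(z(f))$.
\end{proof}

\begin{proof}[Proof of the moment bounds]
For $k=0$ the function $V$ is constant, so assume $k\ge1$.

By the quantile transform, $T$ is stochastically at most its value for uniform samples on $[0,1]$. In the uniform case, suppose that a left half-line witnesses $T>x$, and let $l$ be the number of sample points it contains. Then $2(l+x)/k<1$, and $[0,2(l+x)/k)$ contains at most $l$ points. By Chernoff's bound, this event has probability at most $\exp\{l-2(1-e^{-1})(l+x)\}\le e^{-l/4-x}$. Summing over $l\ge0$ and over both directions gives $\PP(T>x)\le10e^{-x}$. Hence $\|(T+1)^2\|_{L^q}\le Cq^2$.

Let $X_1',\dots,X_k'$ be an independent copy of the sample. Then $U(\psi)$ is the conditional mean, given the original sample, of
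\[
\sum_i\bigl\{6(\psi(X_i')-\psi(X_i))-\psi(X_i')^2-\psi(X_i)^2\bigr\}.
\]
Swapping each pair $(X_i,X_i')$ at random leaves the law of this process unchanged and multiplies the linear terms by independent signs $\eps_i$. For each of the two samples, the supremum of $\pm6\langle\eps,v\rangle-\|v\|^2$ over the range of the corresponding $\Pi_z$ equals $9\|\Pi_z\eps\|^2$. By Jensen's inequality and convexity, for every $a>0$ and every deterministic penalty $\kappa(z)\ge0$,
\[
\E\exp\Bigl\{a\sup_z\bigl(U_z-\kappa(z)\bigr)\Bigr\}\le\E\exp\Bigl\{a\sup_z\bigl(18\|\Pi_z\eps\|^2-\kappa(z)\bigr)\Bigr\},
\]
where $\Pi_z$ is formed from $X_1,\dots,X_k$. Take $a=1/1152$, so that $18a=1/64$, and apply Lemma~\ref{lem:curve} conditionally on the sample.

With $\kappa(z)=|z-z_0|$, the right side is at most $C$. Together with the bound on $T$, this gives $\E V(z_0)\le C$. With $\kappa=0$, the right side is at most $C\log(k+2)$. Markov's inequality then gives
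\[
\PP\Bigl(a\sup_zU_z>\log(C\log(k+2))+x\Bigr)\le e^{-x}.
\]
Thus $\|\sup_zU_z\|_{L^q}\le C(\log\log(k+16)+q)$, and adding the bound on $(T+1)^2$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cantor}}\label{app:cantor}

Choose the integer $r_1$ for which $\Delta=4^{-r_1}$ lies in $[L/\sqrt N,4L/\sqrt N)$. If $C_1$ is large enough, then $r_1>r_0$ and $N\Delta^3\le1$. Write $\vartheta=u+t$, where
\[
u=\frac12+\sum_{r_0\le r<r_1}\eps_r4^{-r},\qquad t=\sum_{r\ge r_1}\eps_r4^{-r}.
\]
These variables are independent. The variable $t$ is symmetric, with $\frac23\Delta\le|t|\le\frac43\Delta$. The variable $u$ is uniform on a finite set of \emph{centers}, any two of which differ by a multiple of $8\Delta$. All values of $u$ and $\vartheta$ lie in $[5/12,7/12]$, where $\theta(1-\theta)\ge1/5$.

Call $K$ \emph{ambiguous at the center $u_0$} if $|K-Nu_0|\le1/\Delta$. For such $K$, expand the log-likelihood $\lambda(\theta)=K\log\theta+(N-K)\log(1-\theta)$ around $u_0$. We have $|\lambda'(u_0)|\le5/\Delta$, and the second and third derivatives are $O(N)$. Since $N\Delta^3\le1$ and $N\Delta^2\le16L^2$, all $|x|\le\frac43\Delta$ satisfy
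\begin{equation}\label{eq:taylor}
\lambda(u_0+x)-\lambda(u_0)\ge-CL^2,\qquad|\lambda(u_0+x)-\lambda(u_0-x)|\le C .
\end{equation}
In the second bound the quadratic terms cancel.

\emph{Ambiguity is not too rare.} We have $1/\Delta>\sqrt N/(4L)$. By the Berry--Esseen theorem, a $\mathrm{Binomial}(N,u_0)$ variable is ambiguous at $u_0$ with probability at least $c/L-C/\sqrt N$. This is at least $c/(2L)$ when $C_1$ is large. By the first bound in \eqref{eq:taylor}, replacing $u_0$ by $u_0+t$ reduces this probability by a factor of at most $e^{CL^2}$. After enlarging $C_1$, we conclude that $K$ is ambiguous at some center with probability at least $e^{-C_1L^2}$.

\emph{Ambiguity forces a large posterior variance.} Suppose that $K$ is ambiguous at $u_0$. Then $|K/N-u_0|\le\Delta/L^2\le\Delta/4$. Values of $\vartheta$ with center $u_0$ are within $2\Delta$ of $K/N$, while values with center $u_0\pm8j\Delta$, $j\ge1$, are at distance at least $6j\Delta$. The likelihood is proportional to $e^{-N\kl(K/N,\theta)}$, where the Bernoulli divergence satisfies
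\[
2(x-\theta)^2\le\kl(x,\theta)\le\frac{(x-\theta)^2}{\theta(1-\theta)}\le5(x-\theta)^2 .
\]
So the posterior odds against $u=u_0$ are at most $2\sum_{j\ge1}e^{-(72j^2-20)N\Delta^2}<1$.

Given $K$, $u=u_0$, and $|t|$, the second bound in \eqref{eq:taylor} shows that each sign of $t$ has probability at least $c$. The conditional variance of $\vartheta$ is then at least $c\Delta^2$. By the law of total variance,
\[
\Var(\vartheta\mid K)\ge\E\bigl[\Var(\vartheta\mid K,u,|t|)\bigm|K\bigr]\ge\frac c2\Delta^2\ge\frac{c_1L^2}N .
\]
This proves the lemma.\qed

\end{document}
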